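# Clamping Improves TRW and Mean Field: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weller and Domke showed that in a discrete pairwise graphical model, clamping any variable tightens both the tree-reweighted (TRW) upper bound and the naive mean field (MF) lower bound on the partition function. We give a short proof whose only analytic ingredient is Gibbs' inequality. Subtract the singleton entropy of the clamped variable from the objective. For TRW, what remains is concave, as is seen by rooting every tree at that variable. For MF, it is affine in that variable's marginal. Each improvement then follows in one line, and the classical TRW and MF bounds come out as consequences. We also show that an identity in the original TRW argument holds in general only as an inequality.

## 1 INTRODUCTION

The log-partition function $A$ of an undirected graphical model is hard to compute in general, so it is often bracketed by variational estimates. Two standard choices are the *naive mean field* lower bound $\tilde A_M$ (see Wainwright and Jordan, 2008) and the *tree-reweighted* upper bound $\tilde A_T$ (Wainwright et al., 2005). Either can be combined with *clamping*: fix $X_i$ to each of its labels in turn, estimate each resulting partition function, and add the estimates. We write $\tilde A^{(i)}$ for the logarithm of this sum. Definitions are in §2.

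The main theorem of Weller and Domke (2016) is that clamping never hurts either method. For every pairwise model, with any number of labels and any potentials, and for every variable $X_i$,

$$\tilde A_M\;\le\;\tilde A_M^{(i)}\;\le\;A\;\le\;\tilde A_T^{(i)}\;\le\;\tilde A_T. \tag{1}$$

We prove (1) in the same generality, with three simplifications.

- **TRW (§3).** The original argument builds a joint distribution on each spanning tree and computes the entropy of mixtures of these distributions. We need only the concavity of conditional entropy on a single edge.
- **MF (§4).** The original argument passes through a lemma on maximizers, proved from the mean field update and its uniqueness. Our inequality holds at every feasible point, so no optimality condition is needed.
- **Comparison with $A$ (§5).** The original argument quotes the classical bounds for the two middle inequalities. We obtain them by repeating the outer two.

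The first change also removes an error. Theorem 1 of Weller and Domke asserts that clamping with TRW is exactly equivalent to shrinking the local polytope. This equality can fail, as we show in the Appendix. The direction needed for (1) is true, and is our Theorem 1.

### 1.1 Related Work

To our knowledge, the only published argument for (1) is that of Weller and Domke; our comments refer to its arXiv version. We keep their definitions, their use of the standard inequality (4), and their comparison points, called $\nu$ in §3 and $\mu^a$ in §4.

Two ideas come from the analysis of the Bethe approximation for attractive binary models by Weller and Jebara (2014). One is to study curvature after subtracting a singleton entropy. The other is to derive a bound on $A$ by repeated clamping. The expression of a tree entropy through concave conditional entropies is used by Globerson and Jaakkola (2007), among others. Our observation is that these ideas give (1) at once when every tree is rooted at the clamped variable.

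Two other routes to the TRW inequality are available. The original argument can be repaired using the theorem that a tree-structured distribution has maximum entropy given its edge marginals. Alternatively, Hölder's inequality can be applied to the dual form of TRW, in the spirit of weighted mini-bucket bounds (Liu and Ihler, 2011; Lou et al., 2017). That route requires the strong duality theorem of Wainwright et al. (2005). Each thus starts from a global result that already yields $A\le\tilde A_T$. We use neither result.

Clamping guarantees for other approximations are given by Zhao et al. (2017) and Balog et al. (2017).

## 2 PRELIMINARIES AND NOTATION

Let $X_1,\dots,X_n$ be variables with finitely many labels, indexed by the vertices of a graph $(\mathcal V,\mathcal E)$. The vector $\theta$ collects real potentials $\theta_j(x_j)$ and $\theta_{jk}(x_j,x_k)$, and $\phi(x)$ is the matching vector of indicators of a configuration $x$. Then $A=\log\sum_x e^{\theta\cdot\phi(x)}$.

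The *local polytope* $\mathbb L$ consists of all families $\mu$ of vertex distributions $\mu_j$ and edge distributions $\mu_{jk}$ such that $\mu_{jk}$ has marginals $\mu_j$ and $\mu_k$. Its subset $\mathbb M'$ consists of the fully factorized points, where $\mu_{jk}=\mu_j\otimes\mu_k$ on every edge. Write $H$ for entropy. The conditional entropy and mutual information on an edge are

$$H_\mu(X_j\mid X_k)=H(\mu_{jk})-H(\mu_k),\qquad I_{jk}(\mu)=I_{kj}(\mu)=H(\mu_j)-H_\mu(X_j\mid X_k).$$

Fix a probability distribution $\rho$ over spanning trees $\mathcal T$, and put

$$F(\mu)=\theta\cdot\mu+\sum_{\mathcal T}\rho_{\mathcal T}\Big[\sum_{j\in\mathcal V}H(\mu_j)-\sum_{(j,k)\in\mathcal T}I_{jk}(\mu)\Big]. \tag{2}$$

**Naive mean field MF.** $\tilde A_M=\max_{\mathbb M'}F$. All mutual informations vanish on $\mathbb M'$, so there $F$ is the usual objective $\theta\cdot\mu+\sum_jH(\mu_j)$.

**Tree-reweighted approximation TRW.** $\tilde A_T=\max_{\mathbb L}F$.

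We use Gibbs' inequality in the following form. For a distribution $w$ on a finite set,

$$H(w)=\inf_q\Big(-\sum_a w(a)\log q(a)\Big), \tag{3}$$

where $q$ ranges over strictly positive distributions. To see this, apply $\log t\le t-1$ to $t=q(a)/w(a)$ on the support of $w$, and then let $q\to w$.

### 2.1 Clamping a Variable

Fix $i$, let $a$ range over the labels of $X_i$, and let $\delta_a$ be the point mass at $a$. Take $\mathbb P=\mathbb M'$ for MF and $\mathbb P=\mathbb L$ for TRW. With $\mathbb P(a)=\{\mu\in\mathbb P:\mu_i=\delta_a\}$, define

$$\tilde A(a)=\max_{\mathbb P(a)}F,\qquad \tilde A^{(i)}=\log\sum_a e^{\tilde A(a)},\qquad \tilde p(a)=e^{\tilde A(a)-\tilde A^{(i)}}.$$

A subscript $M$ or $T$ indicates the method. All maxima exist by compactness. Taking $q=\tilde p$ in (3) shows that for every distribution $w$,

$$H(w)+\sum_a w(a)\tilde A(a)\le\tilde A^{(i)},\qquad\text{with equality if } w=\tilde p. \tag{4}$$

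Both proofs concern the function

$$G(\mu)=F(\mu)-H(\mu_i),$$

which agrees with $F$ on each $\mathbb P(a)$.

## 3 PROOF FOR THE TREE-REWEIGHTED APPROXIMATION TRW

Let $\mathbb L^{(i)}\subseteq\mathbb L$ be the convex hull of the sets $\mathbb L(a)$.

**Theorem 1.** *For every model, every $\rho$ and every $i$,* $\;\tilde A_T^{(i)}\le\max_{\mathbb L^{(i)}}F\le\tilde A_T$.

*Proof.* Root every tree $\mathcal T$ at $i$. In (2), pair each vertex $j\ne i$ with the edge to its parent $\pi_{\mathcal T}(j)$. This gives

$$G(\mu)=\theta\cdot\mu+\sum_{\mathcal T}\rho_{\mathcal T}\sum_{j\ne i}H_\mu\big(X_j\mid X_{\pi_{\mathcal T}(j)}\big).$$

By (3), applied for each $x_k$, the term $H_\mu(X_j\mid X_k)$ is the infimum of the linear functions $-\sum_{x_j,x_k}\mu_{jk}(x_j,x_k)\log q(x_j\mid x_k)$ over positive conditional distributions $q$. Hence $G$ is concave.

Let $\mu^a$ maximize $F$ on $\mathbb L(a)$, and set $\nu=\sum_a\tilde p_T(a)\mu^a\in\mathbb L^{(i)}$. Then $\nu_i=\tilde p_T$, so (4) and concavity give

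$$\tilde A_T^{(i)}=H(\nu_i)+\sum_a\tilde p_T(a)\,G(\mu^a)\;\le\;H(\nu_i)+G(\nu)=F(\nu).\qquad\square$$

The proof also allows $\rho$ to range over spanning forests. Root the components not containing $i$ anywhere. Each extra root $j$ contributes $H(\mu_j)$, which is concave by (3).

## 4 PROOF FOR THE NAIVE MEAN FIELD APPROXIMATION MF

**Theorem 2.** *For every model and every $i$,* $\;\tilde A_M\le\tilde A_M^{(i)}$.

*Proof.* On $\mathbb M'$ we have $G(\mu)=\theta\cdot\mu+\sum_{j\ne i}H(\mu_j)$, which is affine in the factor $\mu_i$ when the other factors are fixed. Take any $\mu\in\mathbb M'$, and obtain $\mu^a\in\mathbb M'(a)$ by replacing the factor $\mu_i$ with $\delta_a$. Since $G(\mu^a)\le\tilde A_M(a)$, (4) gives

$$F(\mu)=H(\mu_i)+\sum_a\mu_i(a)\,G(\mu^a)\;\le\;\tilde A_M^{(i)}.\qquad\square$$

## 5 CLAMPING A SEQUENCE OF VARIABLES

For $S\subseteq\mathcal V$ and an assignment $x_S$, let $\mathbb P(x_S)$ be the set of $\mu\in\mathbb P$ with $\mu_j=\delta_{x_j}$ for all $j\in S$. Put

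$$\tilde Z(x_S)=\max_{\mathbb P(x_S)}e^{F},\qquad \tilde A^{(S)}=\log\sum_{x_S}\tilde Z(x_S).$$

**Theorem 3.** *As $S$ grows, $\tilde A_M^{(S)}$ is nondecreasing and $\tilde A_T^{(S)}$ is nonincreasing. Both equal $A$ when $S=\mathcal V$. In particular, (1) holds.*

*Proof.* Let $i\notin S$. The two proofs above form new points only by averaging or by replacing the factor $\mu_i$. Both operations preserve the constraints $\mu_j=\delta_{x_j}$ for $j\in S$. The proofs therefore apply unchanged inside $\mathbb P(x_S)$, and give

$$\tilde Z_M(x_S)\le\sum_{x_i}\tilde Z_M(x_S,x_i),\qquad \sum_{x_i}\tilde Z_T(x_S,x_i)\le\tilde Z_T(x_S).$$

Summing over $x_S$ proves monotonicity. For a full configuration $x$, the set $\mathbb P(x)$ is the single point $\phi(x)$, where all entropies vanish. Hence $\tilde A^{(\mathcal V)}=A$. The chain $\emptyset\subseteq\{i\}\subseteq\mathcal V$ now gives (1). $\square$

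This completes the proof of the main theorem. Two practical remarks of Weller and Domke also follow.

**Changing the trees after clamping.** On $\mathbb L(a)$ every $I_{ij}$ is zero, so edges at $i$ can be deleted from the trees without changing $F$. Adding other edges to the resulting forests subtracts further mutual informations, which are nonnegative by (3). This can only lower the estimate, as can minimizing over $\rho$. The result remains an upper bound, by Theorem 3 applied to the model on the other $n-1$ variables.

**Local optima of MF.** Inequality (4) holds for any real numbers in place of $\tilde A(a)$, with their log-sum-exp on the right. The proof of Theorem 2 thus gives $e^{F(\mu)}\le\sum_a e^{F(\mu^a)}$ for every $\mu\in\mathbb M'$. Starting an ascent method at the points $\mu^a$ therefore never worsens the estimate, even if the run that produced $\mu$ had not converged.

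## 6 CONCLUSION

The effect of clamping $X_i$ is governed by the curvature of $F-H(\mu_i)$. For TRW this function is concave, so solutions of the clamped problems can be merged without loss. For MF it is affine in $\mu_i$, so a solution of the original problem can be split without loss. Repeating either step ends at the exact partition function, which proves the classical bounds together with their improvement by clamping.

## APPENDIX: THE POLYTOPE INEQUALITY CAN BE STRICT

This Appendix is not needed for the proof of (1). It shows why the first inequality of our Theorem 1 cannot be made an equality.

Theorem 1 of Weller and Domke states two identities. The first is the equality case of (4). The second is $\tilde A_T^{(i)}=\max_{\mathbb L^{(i)}}F$, to which we give a counterexample.

Take three binary variables on a triangle, with $\rho$ uniform over the three spanning trees. Let $\theta_{12}(x_1,x_2)=W\,\mathbb 1[x_1=x_2]$ with $W\ne0$, and set all other potentials to zero. Then $A=\log\big(4(1+e^W)\big)$ and

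$$F(\mu)=\theta\cdot\mu+\sum_{j=1}^3H(\mu_j)-\tfrac23\big(I_{12}+I_{13}+I_{23}\big).$$

Clamp $X_1$. On $\mathbb L(a)$,

$$F(\mu)\le W\mu_2(a)+H(\mu_2)+H(\mu_3)\le\log(1+e^W)+\log2.$$

Equality holds at the true marginals conditioned on $X_1=a$. Hence $\tilde A_T^{(1)}=A$.

Now let $p$ be the true distribution and $\mu^*$ its marginal vector. This vector is the average of the two conditional marginal vectors, so it lies in $\mathbb L^{(1)}$. Under $p$, the variable $X_3$ is independent of $(X_1,X_2)$, while $X_1$ and $X_2$ are dependent. Therefore $I_{13}(\mu^*)=I_{23}(\mu^*)=0<I_{12}(\mu^*)$, and

$$A=\theta\cdot\mu^*+H(p)=\theta\cdot\mu^*+\sum_jH(\mu_j^*)-I_{12}(\mu^*).$$

It follows that

$$\max_{\mathbb L^{(1)}}F\;\ge\;F(\mu^*)=A+\tfrac13I_{12}(\mu^*)\;>\;\tilde A_T^{(1)}.$$

By continuity in $\theta$, the gap persists when the other two edges are given small nonzero weights.

The step that fails in the original argument treats a mixture of distributions that factorize over a tree as itself factorizing over that tree. In this example, take the tree $1-3-2$. The mixture of the two clamped tree distributions is $p$, whereas the tree distribution determined by $\mu^*$ is uniform on $\{0,1\}^3$.
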